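\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,float,cite}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{definitn}{Definition}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
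\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Sublinear compressive sensing with restricted isometries:\\ the exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted isometry property (RIP) allows every $K$-sparse signal of length $N$ to be reconstructed with constant noise amplification, but the standard algorithms inspect all $N$ columns of the sensing matrix. Code-based matrices were proposed to remove this cost. Their RIP is derived from coherence, which requires on the order of $K^2$ rows. We construct dense sign matrices with $O((K\log N)^{3/2})$ rows that have the RIP and a deterministic reconstruction algorithm whose running time is polynomial in $K$ and $\log N$. The algorithm attains the error bound of $\ell_1$ minimization, up to constants, for all signals and all measurement errors. We also give evidence that the exponent $3/2$ is optimal. Any scheme with a smaller exponent would solve, in polynomial time, a Gaussian detection problem in dimension $m$ on which we prove that all polynomials of degree $m^{c}$ fail, for some $c>0$.
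\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing, low-degree polynomials, rank-one codewords, restricted isometry constants, sublinear algorithms, subspace methods.

\section{Introduction}

In compressive sensing (CS), a signal $\bx\in\R^N$ with about $K$ significant entries is observed through $m\ll N$ noisy linear measurements,
\[
\by=\bPhi\bx+\be .
\]
If $\bPhi$ has the restricted isometry property (RIP), then $\ell_1$ minimization \cite{CRT} and several greedy methods \cite{SP,CoSaMP,IHT} return an estimate with
\begin{equation}\label{eq:stable}
\|\hat\bx-\bx\|\le C\Big(\|\be\|+\frac{\sigma_K(\bx)}{\sqrt K}\Big)\qquad\text{for all }\bx\text{ and all }\be .
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and $\sigma_K(\bx)$ is the $\ell_1$ distance from $\bx$ to the $K$-sparse vectors. Random sign matrices have the RIP with $O(K\log N)$ rows \cite{BDDW}. However, they occupy $mN$ bits, and the algorithms just mentioned touch every column.

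Dai, Milenkovic and Pham \cite{DMP} proposed designing the matrix and the algorithm together, so as to keep a dense matrix with the RIP while reducing the reconstruction time far below $N$. Their columns are the codewords of a low-density parity-check code, and they use belief propagation to look for the columns most correlated with $\by$. Three issues remain in their work. The RIP is obtained from coherence, at the price of order $K^2\log N$ rows. The decoder, which must find one codeword amid the interference of $K-1$ others, is evaluated only by simulation. Measurement noise is left for later study.

This leads to the following question. How many rows are needed to have, at the same time, the RIP, the bound \eqref{eq:stable}, and reconstruction in time polynomial in $K$ and $\log N$? The RIP is an essential part of the question. It fixes the scale against which $\be$ is measured, and it is necessary if a small relative error in $\by$ is always to produce a small relative error in $\hat\bx$ (Remark \ref{rem:necessary}).

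We show that
\[
m=O\big((K\log N)^{3/2}\big)
\]
rows suffice whenever $K\ge\log N$, which is exactly the range in which $(K\log N)^{3/2}\le K^2\log N$ (Theorem \ref{thm:main}). The matrix has entries $\pm1/\sqrt m$ and is described by $O(m\log m)$ bits. We also prove a converse in the low-degree polynomial model of computation (Theorem \ref{thm:lower}). It applies to every sensing matrix and has the same exponent $3/2$. The converse is a theorem about polynomials. For general algorithms it is evidence of hardness, not a proof.

The construction avoids treating the other codewords as noise. Each column is hashed to a bin, in which it is a rank-one $M\times M$ sign matrix $\bu\bv^*$. A bin that receives fewer than a small multiple of $M$ columns is a matrix of low rank, and its singular value decomposition (SVD) reveals the span of their factors $\bu$. The difficulty is to extract the individual factors from this span when the noise is adversarial. For this purpose each factor is tied to one of $O(M)$ known random subspaces. We show that no $d$-dimensional subspace, however it is chosen, can be correlated with more than $O(d)$ directions in these subspaces. Thus the noise can hide a factor only by spending a proportional amount of energy. Up to logarithms, the RIP requires $M^2\approx K$, since all $K$ columns may share a bin. One bin separates about $M\approx\sqrt K$ columns, so $\sqrt K$ bins are needed, for a total of $K^{3/2}$ rows.

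We next place the result among earlier work. Sublinear-time algorithms with $K\,\mathrm{polylog}\,N$ rows and guarantees for all signals are known from \cite{GSTV,PS,GLPS}. The closest is that of Gilbert, Strauss, Tropp and Vershynin \cite{GSTV}, which attains the term $\sigma_K(\bx)/\sqrt K$. These schemes locate the support with zero--one hashing matrices, and do not provide the RIP. One can obtain the RIP by stacking a Bernoulli matrix on a scaled-down copy of such a matrix, but the noise amplification of the fast decoder then grows by the scaling factor. Other fast schemes, such as \cite{CHJ,LYPPR,NS}, succeed with high probability for a random or a fixed signal. Designs based on coherence $O(1/K)$, such as \cite{DMP,Iwen}, need $\Omega(\min\{K^2,N\})$ rows by the Welch bound. To our knowledge, no earlier scheme meets all three requirements with $K^{2-\gamma}\,\mathrm{polylog}\,N$ rows for any $\gamma>0$.

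Several ingredients come from elsewhere. Hashing into bins is standard in the papers just cited. Rank-one codewords, separated by a low-rank decomposition, were proposed for random access by Decurninge, Land and Guillaud \cite{DLG}, who give noiseless identifiability conditions and simulations. The SVD is used for Kronecker measurements in \cite{FLS}, and testing candidates against a signal subspace goes back to MUSIC \cite{Schmidt}. Estimating a vector linearly from its one-bit measurements is familiar from \cite{PV}. The RIP of matrices with independent subexponential or rank-one columns is studied in \cite{ALPT,FJ}. Our outer loop is iterative hard thresholding \cite{IHT} with an approximate identification step, in the manner of \cite{HIS}. The converse uses the low-degree method \cite{Hopkins,KWB}, which was applied in \cite{DKWB} to the different problem of certifying the RIP. The exponent $3/2$ also occurs in the work of K\"ummerle and Mixon \cite{KM}, as the limit of RIP proofs that ignore the signs of the Gram matrix. They do not consider fast decoding, but their bound and ours both use the fact that all but $K$ entries in a row of the Gram matrix are $O(K^{-1/2})$.

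Section \ref{sec:prelim} collects definitions and standard facts. Section \ref{sec:matrix} states the main theorem, constructs the matrices and establishes their properties. Section \ref{sec:alg} presents and analyzes the algorithms. Section \ref{sec:lower} contains the converse, and Section \ref{sec:concl} concludes.

\section{Restricted Isometries and Stable Reconstruction}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. For a matrix $A$, the transpose is $A^*$, the operator norm is $\|A\|$ and the Frobenius norm is $\|A\|_F$. The vector $\bz_\Lambda$ agrees with $\bz$ on $\Lambda$ and is zero elsewhere. The entrywise product is $\circ$, and $\sign(0)=1$. The columns of $\bPhi$ are $\bphi_1,\dots,\bphi_N$.

\begin{definitn}
The RIP constant $\delta_K$ of $\bPhi$ is the least $\delta$ such that
$\big|\|\bPhi\bx\|^2-\|\bx\|^2\big|\le\delta\|\bx\|^2$ for all $K$-sparse $\bx$.
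\end{definitn}

\begin{remrk}\label{rem:necessary}
Suppose that some decoder satisfies $\|\hat\bx-\bx\|/\|\bx\|\le\kappa\|\be\|/\|\bPhi\bx\|$ for all $\be$ and all $2K$-sparse $\bx$ with $\bPhi\bx\ne0$. Let $\bx,\bx'$ be $K$-sparse unit vectors with $\bPhi\bx\neq0$. For small $s>0$ the decoder maps $\bPhi(\bx+s\bx')$ to $\bx+s\bx'$. Regarding $s\bPhi\bx'$ as noise then gives $\|\bPhi\bx\|\le\kappa\|\bPhi\bx'\|$. Hence a multiple of any such nonzero $\bPhi$ has $\delta_K\le(\kappa^2-1)/(\kappa^2+1)$.
\end{remrk}

We use Hoeffding's inequality for sub-Gaussian variables \cite{Ver} and the following facts, in which $c,C,\rho>0$ are absolute constants.

\begin{itemize}
\item[(F1)] For $0<\gamma\le1$, the unit ball and the unit sphere of a $k$-dimensional normed space each contain a $\gamma$-net of size at most $(1+2/\gamma)^k\le(3/\gamma)^k$. This is the usual volume bound.
\item[(F2)] If $k\le cM$, an $M\times k$ matrix with independent uniform entries $\pm M^{-1/2}$ has smallest singular value at least $1/2$, except with probability $2e^{-cM}$ \cite[Theorem 4.6.1]{Ver}.
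\item[(F3)] If $f:\R^k\to\R$ is convex and $1$-Lipschitz and $\bm\omega$ is uniform on $\{\pm1\}^k$, then $\E\exp\big(s(f(\bm\omega)-\E f(\bm\omega))\big)\le e^{Cs^2}$ for all real $s$. This is the moment form of Talagrand's inequality \cite{Tal}.
\item[(F4)] For every large $\ell$ there is an explicit code in $\{\pm1\}^\ell$ with at least $2^{c\ell}$ words that can be encoded, and decoded from $\rho\ell$ errors, in $O(\ell)$ operations \cite{Spi}. Intermediate lengths are obtained by padding.
\item[(F5)] If $b_1\ge\dots\ge b_k\ge0$ and $\sum_{j\le l}Z_j\le Zl$ for every $l\le k$, then $\sum_jb_jZ_j\le Z\sum_jb_j$. This follows from summation by parts.
\end{itemize}

Running times count arithmetic operations on real numbers and on finite field elements of $O(\log N)$ bits. As is customary, the SVD of an $a\times b$ matrix is charged $O(ab\min\{a,b\})$ operations. Sparse vectors are stored as lists of their nonzero entries.

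\section{Compressive Sensing Using Rank-One Codewords}\label{sec:matrix}

Our main result is the following.

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1)$, and let $N\ge4$ and $\log N\le K\le N$. There is a matrix $\bPhi\in\{\pm m^{-1/2}\}^{m\times N}$ with
\[
m=O\big((K\log N)^{3/2}\big)\qquad\text{and}\qquad\delta_{6K}\le\delta,
\]
described by $O(m\log m)$ bits, and a deterministic algorithm with the following property. For every $\bx\in\R^N$, $\be\in\R^m$ and integer $J\ge1$, the algorithm computes from $\by=\bPhi\bx+\be$ a $2K$-sparse vector $\hat\bx$ with
\[
\|\hat\bx-\bx\|\le C\Big(\|\be\|+\frac{\sigma_K(\bx)}{\sqrt K}\Big)+2^{-J}\|\bx\|,
\]
using $O\big(J(K\log N)^{5/2}\log K\big)$ operations. A random description has these properties with probability at least $1-1/N$. All constants depend only on $\delta$.
\end{thm}

The rest of this section concerns the matrix. The proof is completed in Section \ref{sec:alg}.

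\subsection{Construction of the Matrix}

With $\rho<1$ as in (F4), fix the constants
\begin{equation}\label{eq:const}
\epsilon=\frac{\sqrt{\rho/2}}{105},\qquad c_1=\frac{32}{\epsilon^2}\ln\frac{144}{\epsilon},\qquad
\beta=\min\Big\{\delta,\frac{\epsilon^2}{9000}\Big\},\qquad L\ge\frac{2816\,c_1}{\epsilon^2},
\end{equation}
where $L$ is a power of two. Next fix a power of two $\Gamma$ that is large in terms of these, and then a constant $c_2$ that is large in terms of all of them, including $\Gamma$.

Put $S=6K$. By padding $\bx$ with zeros and truncating the estimate, we may assume that $N$ is a power of two with $N\ge\max\{S,14/\beta\}$. This multiplies $N$ by at most a constant, so $\log N=O(K)$ still holds. Define
\begin{itemize}
\item the number of \emph{rounds} $n=\lceil3\beta^{-1}\ln N\rceil$;
\item $p$, the least power of four with $p\ge c_2\sqrt{nS}$, and then $M=\Gamma p$ and $r=p/L$;
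\item the number of \emph{labels} $q$, the least power of two with $q\ge r/\beta$;
\item the number of \emph{bins} per round $B$, the least power of two with $B\ge\max\{1,S/(\beta r)\}$.
\end{itemize}
Then $p,M,r,q$ are all $\Theta(\sqrt{K\log N})$, and $B=\Theta(\sqrt{K/\log N})$. By the choice of $c_2$, we may assume that $p$ exceeds any required constant multiple of $\ln N$. The number of rows is
\[
m=nBM^2=\Theta\big((K\log N)^{3/2}\big).
\]

Three objects are shared by all columns. The first is the set of orthonormal columns $\mathbf f_1,\dots,\mathbf f_B$ of the $B\times B$ Walsh--Hadamard matrix. The second is a set of distinct codewords $\mathbf c_1,\dots,\mathbf c_N\in\{\pm1\}^{p/2}$ from (F4). The third is a family of independent uniformly random matrices $G_1,\dots,G_q\in\{\pm1\}^{M\times p}$. We write $A_a=G_a/\sqrt M$.

For each column $i$ and round $t$, choose uniformly at random a bin $h_{t,i}\in[B]$, a label $a_{t,i}\in[q]$, and vectors
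\[
\bm\omega_{t,i}\in\{\pm1\}^{p/2},\qquad
\bv_{t,i}\in\{\pm M^{-1/2}\}^M,\qquad
\bm\tau_{t,i}\in p^{-1/2}\{\pm1,\pm3,\dots,\pm(\sqrt p-1)\}^M .
\]
The choices for one column form a uniformly random string of $O(nM\log M)$ bits. We require only that the strings of any $S$ columns be independent, and independent of the $G_a$. They are therefore generated as the values at $i$ of $O(M\log M)$ independent random polynomials of degree less than $S$ over $\mathbb F_N$. The polynomials and the matrices $G_a$ occupy $O(SnM\log M+qMp)=O(m\log m)$ bits.

Now form the unit vectors
\[
\bw_{t,i}=p^{-1/2}\big(\bm\omega_{t,i},\ \bm\omega_{t,i}\circ\mathbf c_i\big)\in\R^p,\qquad
\bu_{t,i}=M^{-1/2}\sign\big(G_{a_{t,i}}\bw_{t,i}-\bm\tau_{t,i}\big)\in\R^M,
\]
and let the $i$-th column be the concatenation
\begin{equation}\label{eq:column}
\bphi_i=n^{-1/2}\big(\mathbf f_{h_{t,i}}\otimes\bu_{t,i}\otimes\bv_{t,i}\big)_{t\in[n]} .
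\end{equation}
Its entries are $\pm m^{-1/2}$. The index $i$ is carried by the product of the two halves of $\bw_{t,i}$, while $\bm\omega_{t,i}$ keeps this vector random.

Let $\clip(\zeta)=\max\{-1,\min\{1,\zeta\}\}$. Every entry $\zeta$ of $G_a\bw_{t,i}$ is an even multiple of $p^{-1/2}$. Counting the values of a dither entry $\tau$ that lie below $\zeta$ gives
\begin{equation}\label{eq:dither}
\E_\tau\sign(\zeta-\tau)=\clip(\zeta).
\end{equation}

Every $\by\in\R^m$ can be written uniquely as $n^{-1/2}\big(\sum_b\mathbf f_b\otimes Y_{t,b}\big)_{t\in[n]}$, where the $Y_{t,b}$ are $M\times M$ matrices and $\bu\otimes\bv$ is identified with $\bu\bv^*$. We call the $Y_{t,b}$ the \emph{bins of $\by$}. They satisfy
\begin{equation}\label{eq:parseval}
\sum_{t,b}\|Y_{t,b}\|_F^2=n\|\by\|^2 .
\end{equation}
For $\by=\bPhi\bz$, one has $Y_{t,b}=\sum_{i:\,h_{t,i}=b}z_i\bu_{t,i}\bv_{t,i}^*$.

\subsection{Labels and Subspaces}

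\begin{definitn}
Let $U\subset\R^M$ be a subspace with orthogonal projection $P_U$. Then $W_a(U)\subset\R^p$ is the span of the left singular vectors of $A_a^*P_U$ whose singular values exceed $\epsilon$.
\end{definitn}

Part (b) of the next proposition says that $\bw_{t,i}$ can be read from $\bu_{t,i}$ by a linear map. Part (c) limits the number of false directions that noise can create.

\begin{prop}\label{prop:labels}
With probability at least $1-3N^{-2}$, the following hold.
\begin{itemize}
\item[(a)] $\|A_a\|\le8$ for all $a$.
\item[(b)] There is $\alpha\ge1/4$ such that $\|A_{a_{t,i}}^*\bu_{t,i}-\alpha\bw_{t,i}\|\le\epsilon$ for all $t$ and $i$.
\item[(c)] $\sum_{a=1}^q\dim W_a(U)\le c_1\dim U$ for every subspace $U\subset\R^M$ of dimension at most $p$.
\end{itemize}
\end{prop}

\pf{Proposition \ref{prop:labels}}
(a) The norm of $A_a$ is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. By Hoeffding's inequality and (F1), part (a) fails with probability at most $2q\,9^{M+p}e^{-8M}\le N^{-2}$.

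(b) Fix $t,i$ and condition on $a=a_{t,i}$ and $\bw=\bw_{t,i}$. If $\bg_1,\dots,\bg_M$ are the rows of $G_a$, then
\[
A_a^*\bu_{t,i}=\frac1M\sum_{k=1}^M\sign\big(\langle\bg_k,\bw\rangle-\tau_k\big)\,\bg_k .
\]
The summands are independent and identically distributed. By \eqref{eq:dither} their mean is $\E[\clip(\xi)\bg_1]$, where $\xi=\langle\bg_1,\bw\rangle$. The entries of $\bg_1\circ\bw$ are independent and uniform on $\{\pm p^{-1/2}\}$. By symmetry the mean is therefore $\alpha\bw$, where $\alpha$ depends only on $p$ and
\[
\alpha=\E[\xi\clip(\xi)]=\E\min\{\xi^2,|\xi|\}\ge\E\xi^2-\tfrac14\E\xi^4\ge\tfrac14 .
\]
The inner product of a summand with a fixed unit vector $\bth$ has absolute value $|\langle\bg_k,\bth\rangle|$, so it is sub-Gaussian with an absolute constant. Apply Hoeffding's inequality with deviation $\epsilon/2$ on a $1/2$-net of the sphere. Part (b) then fails with probability at most $2nN\,5^pe^{-c\epsilon^2M}$, which is at most $N^{-2}$ for large $\Gamma$ and $c_2$.

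(c) Assume (a), and suppose that (c) fails for a subspace $U$ of dimension $d$, where $1\le d\le p$. Let $Q\in\R^{M\times d}$ be an orthonormal basis of $U$, and put $R=\lceil c_1d\rceil$. Choosing $R$ of the singular values counted in (c), we obtain labels $a_j$ and unit vectors $\bth_j\in\R^p$, $\mathbf s_j\in\R^d$ with
\[
\langle Q\mathbf s_j,A_{a_j}\bth_j\rangle>\epsilon\qquad(j\in[R]).
\]
The $\bth_j$ with a common label $a$ are orthonormal, so they form a matrix $\Theta_a$ with $\|\Theta_a\|\le1$.

Replace $Q$, each $\mathbf s_j$ and each $\Theta_a$ by nearest points $Q'$, $\mathbf s_j'$, $\Theta_a'$ in fixed $(\epsilon/48)$-nets of the corresponding unit balls. For the matrices we use the operator norm. By (a), each inner product changes by at most $3\cdot8\cdot\epsilon/48=\epsilon/2$. Writing $\Sigma_a'$ for the matrix of the $\mathbf s_j'$ with label $a$, we get
\begin{equation}\label{eq:witness}
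\sum_a\big\langle A_a,\ Q'\Sigma_a'(\Theta_a')^*\big\rangle\ge\epsilon R/2,
\qquad\text{while}\qquad
\sum_a\|Q'\Sigma_a'(\Theta_a')^*\|_F^2\le\sum_a\|\Sigma_a'\|_F^2\le R .
\end{equation}
For fixed labels and net points, Hoeffding's inequality bounds the probability of the first inequality in \eqref{eq:witness} by $\exp(-\epsilon^2RM/8)$. By (F1), the natural logarithm of the number of choices is at most
\[
R\ln q+Md\ln\frac{144}{\epsilon}+(d+p)R\ln\frac{144}{\epsilon}.
\]
Each of these three terms is at most $\epsilon^2RM/32$: the first because $q=O(p)$ and $p$ is large, the second by the choice of $c_1$, and the third once $\Gamma\ge2c_1$. The union bound leaves $\exp(-\epsilon^2RM/32)\le e^{-Md}$. The sum over $d$ is at most $N^{-2}$.
\done

\subsection{Occupancy of the Bins}

\begin{definitn}\label{def:bad}
Let $(i_1,\dots,i_k)$ be a sequence of distinct columns. The \emph{predecessors} of $i_j$ in round $t$ are the $i_l$ with $l<j$ and $h_{t,i_l}=h_{t,i_j}$. The pair $(t,i_j)$ is \emph{bad} if
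\begin{itemize}
\item[(i)] $i_j$ has at least $r$ predecessors, or a predecessor $i_l$ with $a_{t,i_l}=a_{t,i_j}$; or
\item[(ii)] the matrix whose columns are the vectors $\bv_{t,i}$ of $i_j$ and its predecessors has smallest singular value below $1/2$.
\end{itemize}
Otherwise the pair is \emph{good}.
\end{definitn}

\begin{prop}\label{prop:bins}
With probability at least $1-2N^{-2}$, every sequence of $k\le S$ distinct columns has at most $6\beta nk$ bad pairs.
\end{prop}

\pf{Proposition \ref{prop:bins}}
Fix the sequence. The random choices for its columns are independent. Let $X_1$ count the pairs that satisfy (i), and let $X_2$ count the other bad pairs.

Reveal the bins and labels one pair at a time, in increasing order of $j$ within each round. At any time at most $S/r$ bins of the current round hold $r$ or more columns. So the next pair satisfies (i) with conditional probability at most $S/(rB)+r/q\le2\beta$. Hence $\E e^{X_1}\le(1+2\beta(e-1))^{nk}\le e^{4\beta nk}$.

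Now condition on all bins and labels. In each of the at most $nk$ nonempty bins, take the vectors $\bv_{t,i}$ of the first $r$ columns, or of all columns if there are fewer. Call the bin ill-conditioned if they form a matrix with smallest singular value below $1/2$. By (F2) these independent events each have probability at most $2e^{-cM}$. Every pair counted by $X_2$ is among the first $r$ of an ill-conditioned bin. Since $r\le M/\Gamma$, the conditional expectation of $e^{X_2}$ is at most $(1+2e^{r-cM})^{nk}\le e^{\beta nk}$.

By Markov's inequality, $\Pr(X_1+X_2>6\beta nk)\le e^{-\beta nk}\le N^{-3k}$. It remains to sum over the at most $N^k$ sequences and over $k$.
\done

\subsection{The RIP with Erased Rounds}

In the analysis, the contributions of bad pairs will be counted as noise. We therefore need a form of the RIP in which each column may be erased in its own set of rounds. For $T\subset[n]$, let $\bphi_i[T]$ be $\bphi_i$ with the rounds outside $T$ set to zero. Note that $\|\bphi_i[T]\|^2=|T|/n$.

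\begin{prop}\label{prop:rip}
Fix matrices $G_a$ that satisfy Proposition \ref{prop:labels}(a). With probability at least $1-N^{-2}$, for every $S$-sparse $\bz$ and all sets $T_i\subset[n]$,
\begin{equation}\label{eq:erased}
\bigg|\ \Big\|\sum_iz_i\bphi_i[T_i]\Big\|^2-\sum_iz_i^2\frac{|T_i|}{n}\ \bigg|\le\beta\|\bz\|^2 .
\end{equation}
In particular, $\delta_S\le\beta\le\delta$.
\end{prop}

\pf{Proposition \ref{prop:rip}} The proof is given in Appendix \ref{app:rip}.
\medskip

The conclusions of Propositions \ref{prop:labels}--\ref{prop:rip} hold together with probability at least $1-6N^{-2}\ge1-1/N$. In Section \ref{sec:alg} we fix a matrix for which they hold. No further randomness is used there.

\section{Reconstruction Algorithms}\label{sec:alg}

Algorithm \ref{alg:id} takes the place of the correlation maximization step of greedy methods. It returns a short list of columns that carries most of the energy of the signal. We first analyze it on a single bin, then on all bins together, and finally inside a thresholding iteration.

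\begin{algorithm}[H]
\noindent\textbf{Input}: $\by\in\R^m$.

\noindent\textbf{Initialization}: Compute the bins $Y_{t,b}$ of $\by$, and set $\Lambda=\varnothing$.

\noindent\textbf{Iteration}: For every bin $Y_{t,b}$:
\begin{enumerate}
\item Compute an SVD of $Y_{t,b}$. Let $U_d$ be the span of its $d$ leading left singular vectors.
\item For every $d\in\{1,2,4,\dots,p\}$ and $a\in[q]$, compute $W=W_a(U_d)$.
\item For each such $W$ with $\dim W\le L$, take an $\epsilon$-net of its unit ball of size at most $(3/\epsilon)^L$. For each point $\bth$ of the net, multiply the two halves of $\sign(\bth)$ entrywise and run the decoder of (F4). If it returns $\mathbf c_i$, add $i$ to $\Lambda$.
\end{enumerate}
\noindent\textbf{Output}: The list $\Lambda$.
\caption{\label{alg:id}Subspace Identification}
\end{algorithm}

\subsection{Decoding a Single Bin}

\begin{lemma}\label{lem:bin}
Fix a round $t$ and omit it from the notation. Suppose that a bin of this round has the form
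\[
Y=\sum_{i\in\mathcal I}z_i\bu_i\bv_i^*+E,
\]
where $|\mathcal I|\le r$, the labels $a_i$ for $i\in\mathcal I$ are distinct, and the matrix $V$ with columns $\bv_i$, $i\in\mathcal I$, has smallest singular value at least $1/2$. Then the output of Algorithm \ref{alg:id} satisfies
\[
\sum_{i\in\mathcal I\setminus\Lambda}z_i^2\le\frac{4}{\epsilon^2}\|E\|_F^2+\frac{11c_1}{L\epsilon^2}\|Y\|_F^2 .
\]
\end{lemma}

\pf{Lemma \ref{lem:bin}}
We may assume that all $z_i$ are nonzero. Let $\bv_i^\dagger$ be the columns of $V(V^*V)^{-1}$, a matrix of norm at most $2$. Then
\begin{equation}\label{eq:dual}
Y\bv_i^\dagger=z_i\bu_i+E\bv_i^\dagger,\qquad\|\bv_i^\dagger\|\le2,\qquad\sum_{i\in\mathcal I}\|E\bv_i^\dagger\|^2\le4\|E\|_F^2 .
\end{equation}
Call $i$ \emph{clean} if $\|E\bv_i^\dagger\|\le\epsilon|z_i|$. The indices that are not clean contribute at most $4\|E\|_F^2/\epsilon^2$.

For $\eta\in\{2^j:j\in\mathbb Z\}$, let $\mathcal I_\eta$ be the set of clean indices with $\eta\le|z_i|<2\eta$. Let $d(\eta)$ be the number of singular values of $Y$ that exceed $\epsilon\eta$. We claim that
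\begin{equation}\label{eq:level}
|\mathcal I_\eta\setminus\Lambda|\le2c_1d(\eta)/L .
\end{equation}
If $d(\eta)>p$, this follows from $|\mathcal I|\le r=p/L$. If $d(\eta)=0$, then \eqref{eq:dual} would give $|z_i|\le3\epsilon|z_i|$ for $i\in\mathcal I_\eta$, so $\mathcal I_\eta$ is empty.

Otherwise let $d\le p$ be the power of two with $d(\eta)\le d<2d(\eta)$, and let $P$ be the projection onto $U_d$. By Proposition \ref{prop:labels}(c), at most $c_1d/L$ labels have $\dim W_a(U_d)>L$. The labels in $\mathcal I$ are distinct. So it suffices to show that $i\in\mathcal I_\eta$ is found whenever $W=W_{a_i}(U_d)$ has dimension at most $L$.

Since $\|Y-PY\|\le\epsilon\eta\le\epsilon|z_i|$, equation \eqref{eq:dual} gives $\|\bu_i-P\bu_i\|\le3\epsilon$. By parts (a) and (b) of Proposition \ref{prop:labels},
\[
\|A_{a_i}^*P\bu_i-\alpha\bw_i\|\le8\cdot3\epsilon+\epsilon=25\epsilon .
\]
By the definition of $W$, the vector $A_{a_i}^*P\bu_i$ is within $\epsilon$ of $W$. Hence $\bw_i$ is within $26\epsilon/\alpha\le104\epsilon$ of its projection onto $W$, and some net point satisfies $\|\bth-\bw_i\|\le105\epsilon$. A coordinate in which $\bth$ and $\bw_i$ have different signs contributes at least $1/p$ to $\|\bth-\bw_i\|^2$. There are thus at most $(105\epsilon)^2p=\rho p/2$ such coordinates. The product of the halves of $\sign(\bth)$ differs from $\mathbf c_i$ in at most $\rho p/2$ of its $p/2$ positions, so it is decoded correctly. This proves \eqref{eq:level}.

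Let $s_1,s_2,\dots$ be the singular values of $Y$. By \eqref{eq:level}, the clean indices outside $\Lambda$ contribute at most
\[
\sum_\eta4\eta^2\,\frac{2c_1d(\eta)}{L}
=\frac{8c_1}{L}\sum_j\ \sum_{\eta<s_j/\epsilon}\eta^2
\le\frac{8c_1}{L}\cdot\frac43\cdot\frac{\|Y\|_F^2}{\epsilon^2},
\]
which completes the proof.
\done

\subsection{Identification from All Bins}

\begin{prop}\label{prop:id}
For every $S$-sparse $\bz$ and every $\be$, Algorithm \ref{alg:id} on input $\bPhi\bz+\be$ returns a list $\Lambda$ with
\[
\|\bz-\bz_\Lambda\|\le\tfrac18\|\bz\|+\beta^{-1/2}\|\be\| .
\]
\end{prop}

\pf{Proposition \ref{prop:id}}
The claim is trivial unless $\|\be\|^2\le\beta\|\bz\|^2$, which we now assume. Order the support of $\bz$ by decreasing magnitude, and let $T_i$ be the set of rounds $t$ for which $(t,i)$ is bad in this sequence. Whether a pair is bad depends only on the sequence up to that column. Proposition \ref{prop:bins}, applied to every initial segment, and (F5) therefore give
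\begin{equation}\label{eq:badenergy}
\sum_iz_i^2|T_i|\le6\beta n\|\bz\|^2 .
\end{equation}
By Proposition \ref{prop:rip}, $\|\sum_iz_i\bphi_i[T_i]\|^2\le7\beta\|\bz\|^2$.

Let $\mathcal I_{t,b}$ be the set of $i\in\supp(\bz)$ for which $h_{t,i}=b$ and $(t,i)$ is good. The bins of the input are
\[
Y_{t,b}=\sum_{i\in\mathcal I_{t,b}}z_i\bu_{t,i}\bv_{t,i}^*+E_{t,b},
\]
where the $E_{t,b}$ are the bins of $\be+\sum_iz_i\bphi_i[T_i]$. By \eqref{eq:parseval} and $\delta_S\le\beta$,
\[
\sum_{t,b}\|E_{t,b}\|_F^2\le16\beta n\|\bz\|^2,\qquad
\sum_{t,b}\|Y_{t,b}\|_F^2\le\big(\sqrt{1+\beta}+\sqrt\beta\big)^2n\|\bz\|^2\le2n\|\bz\|^2 .
\]

Each $\mathcal I_{t,b}$ satisfies the hypotheses of Lemma \ref{lem:bin}. Its labels are distinct by (i). The bounds on its size and on $V$ follow from Definition \ref{def:bad} applied to its last element, because deleting columns does not decrease the smallest singular value.

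For each $i\in\supp(\bz)\setminus\Lambda$ and each of the $n$ rounds $t$, either $t\in T_i$ or $i\in\mathcal I_{t,b}\setminus\Lambda$ for $b=h_{t,i}$. Adding \eqref{eq:badenergy} to the sum of the bounds of Lemma \ref{lem:bin} over all bins, and dividing by $n$, gives
\[
\|\bz-\bz_\Lambda\|^2\le\Big(6\beta+\frac{64\beta}{\epsilon^2}+\frac{22c_1}{L\epsilon^2}\Big)\|\bz\|^2
\le\Big(\frac{70}{9000}+\frac1{128}\Big)\|\bz\|^2\le\frac{\|\bz\|^2}{64},
\]
where we used \eqref{eq:const}.
\done

\subsection{Iterative Reconstruction and Its Complexity}

\begin{algorithm}[H]
\noindent\textbf{Input}: $\by\in\R^m$ and the number of iterations $J$.

\noindent\textbf{Initialization}: $\bx^0=\mathbf 0$.

\noindent\textbf{Iteration}: For $j=0,\dots,J-1$:
\begin{enumerate}
\item Compute the residual $\by^j=\by-\bPhi\bx^j$, and run Algorithm \ref{alg:id} on it to obtain $\Lambda$.
\item Set $\tilde\bx=\bx^j+(\bPhi^*\by^j)_\Lambda$, computing only the correlations indexed by $\Lambda$.
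\item Form $\bx^{j+1}$ by keeping the $2K$ entries of $\tilde\bx$ of largest magnitude.
\end{enumerate}
\noindent\textbf{Output}: $\hat\bx=\bx^J$.
\caption{\label{alg:rec}Thresholding with Subspace Identification}
\end{algorithm}

\pf{Theorem \ref{thm:main}}
The claims about the matrix were established in Section \ref{sec:matrix}. It remains to bound the error and the running time of Algorithm \ref{alg:rec}.

Split $\bx$ into blocks $\bx^{(1)},\bx^{(2)},\dots$ of $K$ entries in order of decreasing magnitude, and put $\bx^\circ=\bx^{(1)}+\bx^{(2)}$. Since $\|\bx^{(l)}\|\le\|\bx^{(l-1)}\|_1/\sqrt K$, we have $\sum_{l\ge3}\|\bx^{(l)}\|\le\sigma_K(\bx)/\sqrt K$. Thus $\by=\bPhi\bx^\circ+\be^\circ$, where
\begin{equation}\label{eq:tail}
\|\bx-\bx^\circ\|\le\frac{\sigma_K(\bx)}{\sqrt K},\qquad
\|\be^\circ\|\le\|\be\|+\sqrt{1+\beta}\,\frac{\sigma_K(\bx)}{\sqrt K}.
\end{equation}

In iteration $j$, the vector $\bz=\bx^\circ-\bx^j$ is $4K$-sparse, $\by^j=\bPhi\bz+\be^\circ$, and
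\[
\tilde\bx-\bx^\circ=\big(\bPhi^*\bPhi\bz-\bz+\bPhi^*\be^\circ\big)_\Lambda-(\bz-\bz_\Lambda).
\]
Let $\Omega$ be the union of the supports of $\bx^\circ$, $\bx^j$ and $\bx^{j+1}$, so that $|\Omega|\le S$. Because $\bx^{j+1}$ is a best $2K$-term approximation of $\tilde\bx$, we have $\|\bx^{j+1}-\tilde\bx_\Omega\|\le\|\bx^\circ-\tilde\bx_\Omega\|$. The RIP on $\Omega$ and Proposition \ref{prop:id} now give
\begin{align*}
\|\bx^{j+1}-\bx^\circ\|&\le2\|(\tilde\bx-\bx^\circ)_\Omega\|\\
&\le2\Big(\beta\|\bz\|+\sqrt{1+\beta}\,\|\be^\circ\|+\tfrac18\|\bz\|+\beta^{-1/2}\|\be^\circ\|\Big)\\
&\le\tfrac12\|\bx^j-\bx^\circ\|+3\beta^{-1/2}\|\be^\circ\| .
\end{align*}
Hence $\|\bx^J-\bx^\circ\|\le2^{-J}\|\bx\|+6\beta^{-1/2}\|\be^\circ\|$. Together with \eqref{eq:tail}, this is the stated error bound.

For the running time, we compute the bins of $\by$ once, by fast Walsh--Hadamard transforms in $O(m\log m)$ operations, and then work with bins throughout. The SVD of a bin costs $O(M^3)$. If $Q_d$ is an orthonormal basis of $U_d$, then $W_a(U_d)$ is obtained from the SVD of $A_a^*Q_d$ in $O(M^2d)$ operations. Step 3 of Algorithm \ref{alg:id} costs $O(p)$ for each $W$. Summing over $d$, $a$ and the bins, one call of Algorithm \ref{alg:id} costs
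\[
O(nBqM^3)=O\big((K\log N)^{5/2}\big),
\]
and $|\Lambda|=O(nBq\log p)=O(K\log N\log K)$.

For one index $i$, evaluating the polynomials costs $O(KM\log M)$. Forming the vectors $\bu_{t,i}$ costs $O(nM^2)$, and so does correlating $\bphi_i$ with the residual or subtracting a multiple of it. This is done for $|\Lambda|+2K$ indices. Since $\log N=O(K)$ and $K\le N$, one iteration costs $O((K\log N)^{5/2}\log K)$.
\done

\begin{remrk}
Exact singular value decompositions are not essential. A small relative backward error in the SVD of a bin can be absorbed in $E$. An error of norm at most $\epsilon$ in $A_a^*Q_d$ is handled by raising the threshold in the definition of $W_a$ to $2\epsilon$. By Weyl's inequality the dimensions do not increase, and only the constants in Lemma \ref{lem:bin} change.
\end{remrk}

\section{A Low-Degree Converse}\label{sec:lower}

In this section $\bPhi$ is an arbitrary real $m\times N$ matrix with $N\ge K\ge2$, scaled so that
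\begin{equation}\label{eq:upper}
\|\bPhi\bx\|\le\|\bx\|\qquad\text{for all $K$-sparse }\bx .
\end{equation}

\begin{definitn}
A decoder has \emph{noise gain} $\kappa$ if $\|\hat\bx-\bx\|\le\kappa\|\be\|+\|\bx\|/100$ for all $K$-sparse $\bx$ and all $\be$.
\end{definitn}

After rescaling, Theorem \ref{thm:main} with $J=7$ gives a constant noise gain. We show that any decoder must be able to detect a single unknown column in Gaussian noise. Let $\bg$ be a standard Gaussian vector in $\R^m$, let $I$ be uniform on $[N]$ and independent of $\bg$, and consider the hypotheses
\begin{equation}\label{eq:test}
\mathbb P_0:\ \by=\bg,\qquad\mathbb P_1:\ \by=\sqrt\lambda\,\bphi_I+\bg,\qquad
\text{where }\ \lambda=\kappa^2\Big(\frac{400\,m}{K}+25\ln N\Big).
\end{equation}

\begin{thm}\label{thm:lower}
Suppose that $\bPhi$ satisfies \eqref{eq:upper} and has a decoder with noise gain $\kappa$.
\begin{itemize}
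\item[(a)] There is a randomized test for \eqref{eq:test} whose two error probabilities sum to at most $1/50+(K+1)/N$. It calls the decoder once, reads its output, generates at most $2K$ columns, and uses $O(Km)$ further operations.
\item[(b)] Every polynomial $f:\R^m\to\R$ of degree at most $D$ satisfies
\begin{equation}\label{eq:lowdeg}
\big(\E_1f-\E_0f\big)^2\le\Big(e^{\lambda/\sqrt K}-1+\frac{eK}{N}\lambda^D\Big)\operatorname{Var}_0f ,
\end{equation}
where the subscripts refer to $\mathbb P_1$ and $\mathbb P_0$.
\end{itemize}
\end{thm}

\pf{Theorem \ref{thm:lower}}
The decoder maps $\mathbf 0$ to $\mathbf 0$. Taking $\be=-\bPhi\bx$ therefore shows that $\|\bPhi\bx\|\ge0.99\|\bx\|/\kappa$ for all $K$-sparse $\bx$. In particular $m\ge K$, $\|\bphi_i\|\ge0.99/\kappa$ and $\kappa\ge0.99$, so that $\lambda\ge1$.

(a) The test draws a uniformly random set $\Omega'\subset[N]$ of size $K-1$ and runs the decoder on $\lambda^{-1/2}\by+\sum_{i\in\Omega'}\bphi_i$. Let $\Lambda$ index the $K$ largest entries of the output $\hat\bx$. The test accepts $\mathbb P_1$ if $\langle\bphi_i,\by\rangle>2\|\bphi_i\|\sqrt{\ln N}$ for some $i\in\Lambda$. Under $\mathbb P_0$, a union bound over all $N$ columns shows that it accepts with probability at most $1/N$.

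Under $\mathbb P_1$, we have $I\in\Omega'$ with probability $(K-1)/N$. Condition on $I\notin\Omega'$, and let $\bx$ be the indicator vector of $\Omega=\Omega'\cup\{I\}$. The decoder receives $\bPhi\bx+\lambda^{-1/2}\bg$, so
\[
\E\|\hat\bx-\bx\|^2\le\frac{2\kappa^2m}{\lambda}+\frac{2K}{10^4}\le\frac K{100}.
\]
Pair each $i\in\Omega\setminus\Lambda$ with a distinct $i'\in\Lambda\setminus\Omega$. Then $\hat x_{i'}\ge\hat x_i$, which implies $(1-\hat x_i)^2+\hat x_{i'}^2\ge1/2$. Hence $\E|\Omega\setminus\Lambda|\le K/50$. Given $\Omega$ and $\bg$, the index $I$ is uniform on $\Omega$, so $I\notin\Lambda$ with probability at most $1/50$. Finally, given $I$, the variable $\langle\bphi_I,\by\rangle/\|\bphi_I\|$ is Gaussian with variance one and mean at least $4.95\sqrt{\ln N}$. It fails to exceed $2\sqrt{\ln N}$ with probability at most $1/N$. Adding the four terms proves (a).

(b) We use the formula for the low-degree likelihood ratio in additive Gaussian noise \cite[Theorem 2.6]{KWB}. It states that the projection of $d\mathbb P_1/d\mathbb P_0$ onto the polynomials of degree at most $D$ in $L^2(\mathbb P_0)$ has squared norm $\sum_{d=0}^D\lambda^d\,\E\langle\bphi_I,\bphi_{I'}\rangle^d/d!$, where $I'$ is an independent copy of $I$. Removing the constant term and applying the Cauchy--Schwarz inequality gives
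\[
\big(\E_1f-\E_0f\big)^2\le\operatorname{Var}_0f\cdot\sum_{d=1}^D\frac{\lambda^d}{d!}\,\E\langle\bphi_I,\bphi_{I'}\rangle^d .
\]
By \eqref{eq:upper}, $\sum_{j\in\Omega}\langle\bphi_i,\bphi_j\rangle^2\le1$ for every $i$ and every set $\Omega$ of size $K$. So for each $i$, fewer than $K$ indices $j$ have $|\langle\bphi_i,\bphi_j\rangle|>K^{-1/2}$, and none has $|\langle\bphi_i,\bphi_j\rangle|>1$. Therefore $\E|\langle\bphi_I,\bphi_{I'}\rangle|^d\le K^{-d/2}+K/N$. Summing over $d$ and using $\lambda\ge1$ gives \eqref{eq:lowdeg}.
\done

\begin{cor}\label{cor:lower}
Let $\gamma,C>0$. Suppose that for all large $K$ and $N$ with $\log N\le K\le N$ there are a matrix satisfying \eqref{eq:upper} and a decoder with noise gain $\kappa$ such that
\[
\kappa^2m\le K^{3/2-\gamma}(\log N)^C .
\]
Suppose also that decoding and the generation of a column take time polynomial in $K$ and $\log N$. Then there is a sequence of problems \eqref{eq:test}, with $m\to\infty$, that can be solved with total error $1/50+o(1)$ in time polynomial in $m$, although, for some $c>0$, all polynomials of degree at most $m^c$ satisfy $|\E_1f-\E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.
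\end{cor}

\pf{Corollary \ref{cor:lower}}
We may assume $\gamma\le1/2$. Let $K\to\infty$ and $\log N=\lceil K^{\gamma/(2C+2)}\rceil$. Since $m\ge K$, we have $\lambda=O(K^{1/2-\gamma}(\log N)^{C+1})=o(\sqrt K)$. For $D\le\log(N/K)/\log K$ and large $K$, it follows that $(K/N)\lambda^D\le\sqrt{K/N}$. So the factor in \eqref{eq:lowdeg} tends to zero. Because $m=O(K^{3/2})$, this range of $D$ includes $m^c$ for some $c>0$. The test is that of Theorem \ref{thm:lower}(a).
\done

\begin{remrk}
The low-degree method predicts that detection problems on which polynomials of such high degree fail have no polynomial-time solution \cite{Hopkins,KWB}. If the prediction is correct for \eqref{eq:test}, then the exponent $3/2$ in Theorem \ref{thm:main} is optimal, and a fast scheme with $K\,\mathrm{polylog}\,N$ rows cannot have noise gain $K^{1/4-\gamma}\,\mathrm{polylog}\,N$ for any $\gamma>0$. We do not prove the prediction. It is known to fail for certain other problems built from algebraic codes \cite{HW}.
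\end{remrk}

\section{Conclusions}\label{sec:concl}

Dense sign matrices with $O((K\log N)^{3/2})$ rows can combine the RIP, small storage, and stable reconstruction of all signals in time polynomial in $K$ and $\log N$. A smaller exponent would contradict the low-degree prediction for a Gaussian detection problem. This points to a polynomial gap between the number of measurements needed with and without a sublinear-time decoder.

Our construction is randomized, and its constants are far too large for direct use. It remains open to make it explicit or practical, to find the right power of $\log N$, and to obtain the same result when the columns form an entire linear code, as in \cite{DMP}.

\appendix
\section{Proof of Proposition \ref{prop:rip}}\label{app:rip}

The matrices $G_a$ are fixed throughout. The proof has three steps.

\medskip\noindent\emph{Step 1: the left factors are sub-Gaussian.}
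Fix $t,i$, condition on the label $a=a_{t,i}$, and write $\tilde\bu=\sqrt M\bu_{t,i}$. We claim that there is $c_3$, depending only on $\Gamma$, such that
\begin{equation}\label{eq:subg}
\E\exp\langle\bth,\tilde\bu\rangle\le\exp\big(c_3^2\|\bth\|^2/2\big)\qquad\text{for all }\bth\in\R^M .
\end{equation}
Given $\bm\omega=\bm\omega_{t,i}$, the entries of $\tilde\bu$ are independent signs. By \eqref{eq:dither} and Hoeffding's lemma,
\[
\E_{\bm\tau}\exp\langle\bth,\tilde\bu\rangle\le\exp\big(F(\bm\omega)+\|\bth\|^2/2\big),\qquad
F(\bm\omega)=\sum_k\theta_k\clip\big((G_a\bw_{t,i})_k\big).
\]
The map $\bm\omega\mapsto G_a\bw_{t,i}$ is linear, with norm at most $8\sqrt{2\Gamma}$. So $F$ is odd and $\E F=0$. Use the identity $\clip(\zeta)=(\zeta+1)_+-(\zeta-1)_+-1$ and group the terms by the signs of their coefficients. This gives $F=F_1-F_2+\text{const}$, where $F_1$ and $F_2$ are convex and $8\sqrt{2\Gamma}\|\bth\|$-Lipschitz. By the Cauchy--Schwarz inequality and (F3),
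\[
\E e^F\le\big(\E e^{2(F_1-\E F_1)}\big)^{1/2}\big(\E e^{-2(F_2-\E F_2)}\big)^{1/2}\le e^{512\,C\,\Gamma\|\bth\|^2}.
\]
This proves \eqref{eq:subg}.

\medskip\noindent\emph{Step 2: the columns are subexponential.}
Put $\nu=2c_3/(\sqrt nM)$. We claim that for every $i$, every $T\subset[n]$ and every fixed unit vector $\by$,
\begin{equation}\label{eq:subexp}
\E\exp\big(|\langle\bphi_i[T],\by\rangle|/\nu\big)\le e .
\end{equation}
Condition on the bins and labels of column $i$. Let $H_t=Y_{t,h_{t,i}}/\sqrt n$, where the $Y_{t,b}$ are the bins of $\by$. By \eqref{eq:parseval}, $\sum_t\|H_t\|_F^2\le1$. With $\tilde\bu_t=\sqrt M\bu_{t,i}$ and $\tilde\bv_t=\sqrt M\bv_{t,i}$,
\[
\frac{\langle\bphi_i[T],\by\rangle}{\nu}=\sum_{t\in T}\frac{\tilde\bu_t^*H_t\tilde\bv_t}{2c_3},
\]
and the summands are independent. Let $\bg$ be an independent standard Gaussian vector, and let $s_j\le1$ be the singular values of $H_t$. By \eqref{eq:subg}, and then by averaging over $\tilde\bv_t$,
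\[
\E e^{\pm\tilde\bu_t^*H_t\tilde\bv_t/(2c_3)}
\le\E e^{\|H_t\tilde\bv_t\|^2/8}
=\E e^{\bg^*H_t\tilde\bv_t/2}
\le\E e^{\|H_t^*\bg\|^2/8}
=\prod_j\Big(1-\frac{s_j^2}{4}\Big)^{-1/2}
\le e^{\|H_t\|_F^2/4}.
\]
The left side of \eqref{eq:subexp} is therefore at most $2e^{1/4}<e$.

\medskip\noindent\emph{Step 3: a union bound over sequences.}
A \emph{configuration} of length $k\le S$ is a sequence of triples $(i_j,T_{i_j},\zeta_j)$, $j\in[k]$, with distinct columns $i_j$, sets $T_{i_j}\subset[n]$, and numbers $\zeta_j\in[-1,1]\cap N^{-2}\mathbb Z$. There are at most $(3N^32^n)^k\le e^{2nk}$ of them. For a configuration, put
\[
\by_l=\sum_{j\le l}\zeta_j\bphi_{i_j}[T_{i_j}],\qquad
Z_j=\frac{|\langle\bphi_{i_j}[T_{i_j}],\by_{j-1}\rangle|}{\nu\|\by_{j-1}\|},
\]
with $Z_j=0$ if $\by_{j-1}=\mathbf 0$. The columns involved are independent. Applying \eqref{eq:subexp} conditionally, one column at a time, gives $\E\exp(\sum_jZ_j)\le e^k$. Hence $\Pr(\sum_jZ_j>4nk)\le e^{-3nk}$. Except with probability $\sum_{k\ge1}e^{-nk}\le N^{-2}$, every configuration thus satisfies
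\begin{equation}\label{eq:prefix}
\sum_{j\le k}Z_j\le4nk .
\end{equation}

Assume this, and let $\bz$ be an $S$-sparse unit vector with given sets $T_i$. Order its support by decreasing magnitude, and round each entry toward zero to a multiple $\zeta_j$ of $N^{-2}$. The result is a configuration with nonincreasing $|\zeta_j|$, and so is each of its initial segments. By \eqref{eq:prefix} and (F5), $\sum_j|\zeta_j|Z_j\le4n\sum_j|\zeta_j|\le4n\sqrt S$. Let $\mu=\max_l\|\by_l\|$. Expanding the square gives, for every $l$,
\[
\bigg|\,\|\by_l\|^2-\sum_{j\le l}\zeta_j^2\frac{|T_{i_j}|}{n}\,\bigg|
\le2\nu\mu\sum_j|\zeta_j|Z_j
\le\frac{16c_3\sqrt{nS}}{M}\,\mu
\le\frac\beta4\,\mu ,
\]
by the choice of $c_2$. In particular $\mu^2\le1+\mu/4$, so $\mu\le2$ and the last bound is at most $\beta/2$.

Undoing the rounding moves the full sum by at most $S/N^2\le1/N$. It therefore changes the squared norm by at most $5/N$, and it changes the weighted sum of squares by at most $2/N$. Since $7/N\le\beta/2$, inequality \eqref{eq:erased} follows.
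\done

\begin{thebibliography}{99}

\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.

\bibitem{SP} W. Dai and O. Milenkovic, ``Subspace pursuit for compressive sensing signal reconstruction,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, 2009.

\bibitem{CoSaMP} D. Needell and J. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 26, 2009.

\bibitem{IHT} T. Blumensath and M. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 27, 2009.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol. 28, 2008.

\bibitem{DMP} W. Dai, O. Milenkovic and H. V. Pham, ``Structured sublinear compressive sensing via belief propagation,'' arXiv:1101.3348, 2011.

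\bibitem{GSTV} A. Gilbert, M. Strauss, J. Tropp and R. Vershynin, ``One sketch for all: Fast algorithms for compressed sensing,'' in \emph{Proc. STOC}, 2007.

\bibitem{PS} E. Porat and M. Strauss, ``Sublinear time, measurement-optimal, sparse recovery for all,'' in \emph{Proc. SODA}, 2012.

\bibitem{GLPS} A. Gilbert, Y. Li, E. Porat and M. Strauss, ``For-all sparse recovery in near-optimal time,'' \emph{ACM Trans. Algorithms}, vol. 13, 2017.

\bibitem{CHJ} R. Calderbank, S. Howard and S. Jafarpour, ``Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 4, 2010.

\bibitem{LYPPR} X. Li, D. Yin, S. Pawar, R. Pedarsani and K. Ramchandran, ``Sub-linear time support recovery for compressed sensing using sparse-graph codes,'' arXiv:1412.7646, 2014.

\bibitem{NS} V. Nakos and Z. Song, ``Stronger L2/L2 compressed sensing; without iterating,'' in \emph{Proc. STOC}, 2019.

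\bibitem{Iwen} M. Iwen, ``Compressed sensing with sparse binary matrices: Instance optimal error guarantees in near-optimal time,'' \emph{J. Complexity}, vol. 30, 2014.

\bibitem{DLG} A. Decurninge, I. Land and M. Guillaud, ``Tensor-based modulation for unsourced massive random access,'' arXiv:2006.06797, 2020.

\bibitem{FLS} S. Friedland, Q. Li and D. Schonfeld, ``Compressive sensing of sparse tensors,'' arXiv:1305.5777, 2013.

\bibitem{Schmidt} R. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol. 34, 1986.

\bibitem{PV} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, 2013.

\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, ``Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling,'' \emph{Constr. Approx.}, vol. 34, 2011.

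\bibitem{FJ} A. Fengler and P. Jung, ``On the restricted isometry property of centered self Khatri--Rao products,'' preprint, 2019.

\bibitem{HIS} C. Hegde, P. Indyk and L. Schmidt, ``Approximation algorithms for model-based compressive sensing,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, 2015.

\bibitem{Hopkins} S. Hopkins, \emph{Statistical Inference and the Sum of Squares Method}, Ph.D. thesis, Cornell University, 2018.

\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.

\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein and A. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' arXiv:2005.11270, 2020.

\bibitem{KM} C. K\"ummerle and D. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.

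\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.

\bibitem{Spi} D. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 42, 1996.

\bibitem{HW} J. Holmgren and A. Wein, ``Counterexamples to the low-degree conjecture,'' arXiv:2004.08454, 2020.

\end{thebibliography}

\end{document}
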